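# Rank Aggregation from the Order of Sampled Comparisons: Completing Random Skew-Symmetric Matrices of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking by matrix completion presumes that comparisons are recorded on the scale that makes their matrix low rank. We remove this presumption for random score-difference matrices and random skew-symmetric matrices of fixed rank. The latent scores or factors are i.i.d. with a density bounded above and below on a bounded domain. About $m\ge Cn\log n$ random entries are seen through an unknown odd increasing function. Using only the order of these entries, a linear program (for scores) or a nuclear norm program (for general rank) recovers the matrix, up to scale, with mean entrywise error $O(n/m^2)$. No method based on the order has a better rate. Small adversarial noise of size $\sigma$ adds $O(\sigma)$. For noiseless scores, the exact ranking is recoverable when $m/n^{3/2}\to\infty$ and is not when $m/n^{3/2}\to0$.

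**Keywords:** rank aggregation, nuclear norm, skew symmetric, unknown link

## 1 Introduction

Few comparisons are needed to rank $n$ items if the comparisons are made on the right scale. When item $i$ has score $s_i$, the differences $s_i-s_j$ form a skew-symmetric matrix of rank two. Gleich and Lim (2011) proposed to rank by completing this matrix with the nuclear norm, and they proved a recovery theorem for exact samples.

The right scale is rarely known. Gleich and Lim list five ways to turn ratings into comparisons, and they argue for invariance under monotone changes of the rating scale. Their invariant choices, such as vote margins and log odds, need not produce score differences. If voters perceive scores with i.i.d. errors, these statistics estimate $\varphi(s_i-s_j)$, where the *link* $\varphi$ depends on the unknown error law. That matrix generally has full rank. If all we know is that $\varphi$ is odd and increasing, then all we can use is the order of the observed comparisons.

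We determine how much this order reveals. To see the answer, note that $m$ comparisons contain about $m^2\delta$ pairs whose values lie within $\delta$ of each other. Each such *near tie* gives an inequality on four items that is almost tight. At $\delta\approx n/m^2$ there are about as many near ties as unknowns. We prove that this sparse and dependent system of inequalities already holds the items in place.

**Our contributions.** We work in the two random models of Section 2, with the rank fixed.

- We show that a convex program recovers the matrix up to scale, with mean entrywise error $O(n/m^2+\sigma)$. This holds for all $m\ge Cn\log n$ and all noise bounded by a small $\sigma$ (Theorem 3).
- We prove that the rate $n/m^2$ is optimal for noiseless data (Theorem 8).
- We show that $n^{3/2}$ is the threshold for exact ranking of noiseless random scores. With $Cn\log n$ pairs, all but a vanishing fraction of the items already receive exactly their true position (Theorem 9).

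The last result lies between two elementary ones.

| Information on the sampled pairs | Pairs needed for the exact ranking |
|---|---|
| differences, known link | order $n\log n$ (connectivity) |
| **differences, unknown link** | **order $n^{3/2}$** |
| signs only | order $n^2$ (consecutive items must meet) |

**Notation.** The vector $\mathbf e$ has all entries one. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. For a list of vectors $h=(h_i)$, we write $\|h\|_1=\sum_i|h_i|$. "W.h.p." means with probability tending to one as $n\to\infty$. Positive constants $c,C$ depend only on the latent distribution and on the fixed parameters of Algorithm 1. They may change from line to line.

Section 2 describes the data, and Section 3 gives the programs. Section 4 discusses earlier work. Section 5 proves recovery, and Section 6 proves optimality and the ranking threshold. The method is
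$$\text{comparisons}\ \Rightarrow\ \text{their order}\ \Rightarrow\ \text{completed matrix or scores}\ \Rightarrow\ \text{ranking}.$$

## 2 Pairwise Comparisons on an Unknown Scale

Item $i$ has a latent vector $x_i\in\mathbb R^r$. These vectors are independent with a fixed law $\mu$. The law has a density on a bounded connected open set $O$, and the density lies between two positive constants. The true comparison matrix is $M_{ij}=f(x_i,x_j)$. We treat two models, each with an auxiliary function $a$.

1. **Score model.** Here $r=1$, $O=(0,1)$, $x_i=s_i$, $f(x,y)=x-y$, and $a(y)=1$. Uniform scores, as in the first experiment of Gleich and Lim, are included.
2. **Rank-$r$ model.** Here $r$ is even, $0\notin\overline O$, $f(x,y)=x^TJy$, and $a(y)=Jy$, where $J=\left[\begin{smallmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{smallmatrix}\right]$. Thus $M=ZJZ^T$, where $Z$ has rows $x_i^T$. Every skew-symmetric matrix of rank $r$ has such a factorization, and cyclic preferences are allowed.

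Each unordered pair is sampled independently with probability $p$. The set $\Omega$ contains both orientations of each sampled pair. Put
$$m=p\binom n2,\qquad d=np,\qquad \delta_0=\frac1{n^3p^2}\sim\frac n{4m^2}.$$
We observe
$$\hat Y_{ij}=\varphi(M_{ij}+\Xi_{ij}),\qquad (i,j)\in\Omega .$$
The link $\varphi$ is odd and strictly increasing. The noise $\Xi$ is skew-symmetric with $|\Xi_{ij}|\le\sigma$. The numbers $p$ and $\sigma$ may depend on $n$, while $\varphi$ and $\Xi$ may depend on the whole instance.

Call a method *ordinal* if it uses the data only through $\Omega$ and the order of the observed entries. The link can replace the entries by their signed ranks, so lower bounds for ordinal methods apply to every method under the worst link. A common positive factor is not identifiable, so we measure error by
$$\operatorname{err}(X)=\inf_{b>0}\frac1{n^2}\sum_{i,j}|bX_{ij}-M_{ij}| .$$

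Both models have the following properties.

**(F1)** If one argument of $f$ is fixed in $O$ and the other has law $\mu$, the value of $f$ has density at most a constant $\kappa$. The function $a$ is bounded, and $\mathbb E\,aa^T$ is positive definite.

**(F2)** The gradient of $f$ does not vanish on $O\times O$. Hence $I=f(O\times O)$ is a bounded open interval, and the density $q$ of $M_{12}$ is even and positive almost everywhere on $I$. By (F1),
$$\sup_x\ \mu\{y:q(f(x,y))\le\theta\}\le\kappa\,|\{z\in I:q(z)\le\theta\}|\to0\quad(\theta\to0).$$

**(F3)** Let $K$ be a bounded, possibly matrix-valued, kernel. Each singular value of $[K(x_i,x_j)/n]_{i\ne j}$ converges in probability to the corresponding singular value of the integral operator on $L^2(\mu)$. For symmetric $K$, so does the bottom of the spectrum (see Koltchinskii and Giné, 2000). To verify this, split $K$ into a finite part of its spectral expansion and a small Hilbert–Schmidt remainder, and apply the law of large numbers to each.

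**(F4)** If $d\ge C\log n$, all degrees lie in $[d/2,2d]$ w.h.p. Let $A$ be skew-symmetric and independent of $\Omega$, with entries in $[-1,1]$, and let $A_\Omega$ be its restriction to $\Omega$. The matrix Bernstein inequality (Tropp, 2012) gives $\|A_\Omega/d-A/n\|\le C\sqrt{(\log n)/d}$ w.h.p.

## 3 Rank Aggregation with Order Constraints

We replace the equality constraints of matrix completion by
$$X_{ij}-X_{kl}\ge-\lambda\quad\text{whenever }(i,j),(k,l)\in\Omega\text{ and }\hat Y_{ij}>\hat Y_{kl}, \tag{1}$$
where $\lambda\ge0$ is a variable. One linear normalization excludes $X=0$. In the score model we solve the linear program
$$\text{minimize }\lambda\quad\text{subject to (1)},\quad X=t\mathbf e^T-\mathbf et^T,\quad \sum_{\Omega}\operatorname{sign}(\hat Y_{ij})X_{ij}=|\Omega|. \tag{2}$$
A rank-two constraint could not replace the form $t\mathbf e^T-\mathbf et^T$. The matrix $[\sin(s_i-s_j)]$ also has rank two, and its entries are in the same order as those of $M$.

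In the rank-$r$ model we solve
$$\text{minimize }\|X\|_*+n\lambda\quad\text{subject to (1)},\quad X=-X^T,\quad\langle W,X\rangle=n. \tag{3}$$
Let $E=UV^T$, where $M=U\Sigma V^T$ is the compact SVD. The matrix $W$ need only be a rough estimate of $E$. We call a skew-symmetric $W$ an *$\varepsilon$-anchor* if
$$\|W-E\|\le\varepsilon\quad\text{and}\quad\|(W-E)Z\|_{2,\infty}\le\varepsilon.$$
A small constant $\varepsilon$ will suffice. Neither program needs to know $\sigma$.

### 3.1 Algorithms

We find an anchor by trying finitely many links. Let $\mathcal L$ be the set of odd nondecreasing functions $\gamma:[-1,1]\to[-L,L]$ with $\gamma(1/2)=1$. Let $\mathcal L_N$ consist of its continuous piecewise linear members with knots in $\frac1{2N}\mathbb Z$ and knot values in $\frac1N\mathbb Z$.

> **Algorithm 1: Ordinal nuclear norm completion.** The input is the data, $r$, $p$, and fixed integers $L,N$.
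>
> 1. For $(i,j)\in\Omega$, let $\rho_{ij}$ be $\operatorname{sign}(\hat Y_{ij})$ times the fraction of observed entries with absolute value at most $|\hat Y_{ij}|$.
> 2. For $\gamma\in\mathcal L_N$, let $B_\gamma$ have entries $\gamma(\rho_{ij})/d$ on $\Omega$ and zero elsewhere. Let $B$ be a $B_\gamma$ with the smallest $(r+1)$st singular value.
> 3. Set $W=B/L$, and repeat the Newton–Schulz step $W\leftarrow(3W+W^3)/2$ a total of $L$ times.
> 4. Solve (3).

The first lemma says that only affine links preserve the low-rank structure.

**Lemma 1.** *Let $\gamma$ be bounded and measurable on $I$. In the score model, suppose that $\gamma(x-y)=h(x)-h(y)$. In the rank-$r$ model, suppose that*
$$\gamma(f(x,y))=h(x)^Ty+\sum_{k=1}^rA_k(x)B_k(y).$$
*If the identity holds almost everywhere on $O\times O$, with bounded measurable functions on the right, then $\gamma$ is affine almost everywhere.*

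*Proof.* In the score model, apply $\partial_x\partial_y$ in the sense of distributions.

In the rank-$r$ model, put $z=J^Tx\neq 0$. For $\chi\in C_c^\infty(O)$, let $\chi_z$ be the density of the image of $\chi(y)\,dy$ under $y\mapsto z^Ty$. Then
$$\int\gamma(z^Ty)\,\partial_\alpha\partial_\beta\chi(y)\,dy=z_\alpha z_\beta G(x),\qquad G(x)=\int\gamma\,\chi_z''.$$
By hypothesis, these $r(r+1)/2>r$ functions of $x$ lie in the span of $A_1,\dots,A_r$. So $G$ times a nonzero quadratic form vanishes almost everywhere, and hence so does $G$.

Let $\chi$ range over a countable dense family. For almost every $x$, the function $y\mapsto\gamma(z^Ty)$ then has zero Hessian on $O$. Thus $\gamma''=0$ on the open interval $f(x,O)$. These intervals cover $I$. ∎

**Lemma 2.** *Consider the rank-$r$ model and fix $\varepsilon>0$. Choose $L$ large enough, and then $N$ large enough. There are $C,\sigma_0>0$ such that, if $d\ge C\log n$ and $\sigma\le\sigma_0$, Algorithm 1 produces an $\varepsilon$-anchor w.h.p.*

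*Proof.* The function $\rho(z)=\operatorname{sign}(z)\Pr(|M_{12}|\le|z|)$ is a Lipschitz homeomorphism from $\overline I$ to $[-1,1]$. Put $z_0=\rho^{-1}(1/2)$ and $\gamma_0=\rho^{-1}/z_0$. Then $\gamma_0\in\mathcal L$ for large $L$.

Let $e(\gamma)$ be the $(r+1)$st singular value of the operator with kernel $\gamma(\rho(f(x,y)))$. By Helly's selection theorem, $\mathcal L$ is sequentially compact under pointwise convergence. The function $e$ is continuous under this convergence. By Lemma 1, it vanishes exactly when $\gamma=\gamma_0$ on $(-1,1)$. So for each $\eta>0$ there is $\eta'>0$ with
$$e(\gamma)\le\eta'\ \Longrightarrow\ \int_I|\gamma(\rho(z))-z/z_0|\,dz\le\eta. \tag{4}$$
For large $N$, some $\gamma\in\mathcal L_N$ has $e(\gamma)\le\eta'/3$.

The empirical distribution function of the sampled $|M_{ij}|$ converges uniformly, by Chebyshev's inequality and monotonicity. Hence $|\rho_{ij}-\rho(M_{ij})|\le C\sigma+o(1)$ throughout $\Omega$. The class $\mathcal L_N$ is finite, and its members are Lipschitz. If $d/\log n$ is large and $\sigma_0$ is small, (F3) and (F4) therefore show that the $(r+1)$st singular value of each $B_\gamma$ is within $\eta'/3$ of $e(\gamma)$. So the selected link satisfies the conclusion of (4).

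Now apply the scalar Bernstein inequality in row $i$, conditionally on $x_i$, and take a union bound over rows and over $\mathcal L_N$. By (F1) and (4), the skew-symmetric matrix $B-M_\Omega/(z_0d)$ has absolute row sums at most $C\eta$. The same inequality gives $\|(M_\Omega/d-M/n)Z\|_{2,\infty}\le\eta$. With $M_0=M/(z_0n)$, we obtain
$$\|B-M_0\|+\|(B-M_0)Z\|_{2,\infty}\le C\eta. \tag{5}$$
The absolute row sums of $B$ are at most $2L$, and $M_0Z=ZG$ for an $r\times r$ matrix $G$ of bounded norm. The identity
$$(B^{j+1}-M_0^{j+1})Z=B(B^j-M_0^j)Z+(B-M_0)ZG^j$$
extends (5) to any fixed polynomial in $B$ and $M_0$, with a larger constant.

Let $\pi$ be the odd polynomial computed in step 3. Since $Z^TZ/n$ converges to a positive definite matrix, the nonzero singular values of $M_0/L$ lie in $[c/L,1]$, with $c$ independent of $L$. Each iteration applies $x\mapsto(3x-x^3)/2$ to them. So $\|\pi(M_0)-E\|$ is arbitrarily small for large $L$.

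The projector $P$ onto the range of $Z$ satisfies $\|P\|_{2,\infty}\le C/\sqrt n$, and $\|Z\|\le C\sqrt n$. Thus $\|(\pi(M_0)-E)Z\|_{2,\infty}\le C\|\pi(M_0)-E\|$, with $C$ independent of $L$. Choose $L$, then $\eta$, then $N$. ∎

For the exact ranking we use a leave-one-out version of (2). It makes the error in one item's score independent of the score of the item it is compared with.

> **Algorithm 2: Ordinal rank aggregation.**
>
> 1. For each $j$, solve (2) with item $j$ and its comparisons removed. Call the score vector $t^{(j)}$.
> 2. For $i\ne j$, compute the mean and the mean absolute deviation of $t^{(j)}$ over the items other than $i,j$. Let $z_{ij}$ be $t_i^{(j)}$ minus this mean, divided by this deviation.
> 3. Declare that $i$ beats $j$ if $z_{ij}>z_{ji}$. Sort the items by their number of wins.

Ties, multiple solutions, and undefined cases are resolved by fixed rules that use only the input of the step concerned.

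## 4 Other Approaches

With a known link, the theory of Candès and Recht (2009) and Gross (2011) applies. Yan et al. (2026) and Hariri (2026) obtain exact completion at the optimal sample size, which is of order $n\log n$ for bounded rank and coherence. Rajkumar and Agarwal (2016) rank from $O(n\log n)$ pairs when the preference matrix has low rank under a given link. These results use the numerical values of the entries.

The closest model is the monotonic matrix completion of Ganti, Balzano, and Willett (2015), which has an unknown Lipschitz link. They allow deterministic rectangular matrices and independent noise, and they estimate the transformed matrix. For square matrices, their mean squared error bound contains the terms $\sqrt{r/n}$ and $n^2/m^{3/2}$, so it is informative only for $m\gg n^{4/3}$. Shah et al. (2017) avoid a known link by assuming stochastic transitivity. They treat Bernoulli outcomes, which lie outside our small-noise regime.

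Recovering metric structure from order goes back to Shepard (1966). Kleindessner and von Luxburg (2014) and Arias-Castro (2017) prove consistency for ordinal embedding, and the latter gives rates in terms of the covering radius of the sample. Ellenberg and Jain (2019) determine the worst-case exponent on the line. They use nearly isosceles triangles, a form of near tie, to study how far random points can move, and they report evidence of a faster rate for random points. We prove matching bounds of this kind for a sparsely sampled matrix.

Several ingredients of our programs are borrowed. Trace or nuclear norms are combined with order constraints by Agarwal et al. (2007) and by Gunasekar, Koyejo, and Ghosh (2016). The use of a rough anchor in a convex program comes from phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018).

## 5 Recoverability

**Theorem 3.** *In the score model, use program (2). In the rank-$r$ model, use Algorithm 1 with $L$ and then $N$ fixed large enough in terms of $\mu$. There are $C,\sigma_0>0$ such that the following holds w.h.p. if $m\ge Cn\log n$ and $\sigma\le\sigma_0$. For every link, every noise matrix bounded by $\sigma$, and every optimal $X$,*
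$$\operatorname{err}(X)\le C\Big(\frac n{m^2}+\sigma\Big).$$

For $h\in(\mathbb R^r)^n$, write
$$H(h)_{ij}=h_i^Ta(x_j)-h_j^Ta(x_i).$$
These are the score-difference matrices in the first model. In the second, they form the tangent space at $M$ to the skew-symmetric matrices of rank $r$.

We will show that if $H(h)$ nearly respects the observed order, then it is nearly a multiple of $M$. Sections 5.1 and 5.2 handle bounded $h$. Section 5.3 controls small sets of large coordinates, and Section 5.4 combines the two.

### 5.1 Averaging over near ties

Let $\Delta$ be an interval of length $\delta$. A *$\Delta$-tie* is a quadruple $t=(i,j,k,l)$ of distinct items with $(i,j),(k,l)\in\Omega$ and $M_{ij}-M_{kl}\in\Delta$. We call $i$ its *root* and $T=(j,k,l)$ its *triple*. Property (F1) gives the following rule.

> **Counting rule.** Condition on some latent vectors and sampling indicators. Suppose that $e\in\{0,1,2\}$ of the two indicators of $t$ remain unexposed. Then $t$ is a tie with probability at most $p^e$. If one of its latent vectors is also unexposed, the probability is at most $\kappa\delta p^e$.

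If $\delta=D\delta_0$, then $n^3p^2\delta=D$, so an item is the root of about $D$ ties. The next lemma shows that a large constant $D$ is enough to average over any two positions.

**Lemma 4.** *For each $\varepsilon>0$ there is a constant $D\ge1$ with the following property. Let $d\to\infty$, and let $\Delta$ be a deterministic interval of length $\delta=D\delta_0$. Fix a measurable $w:O^4\to[-1,1]$ and positions $\alpha\ne\beta$. For each quadruple $t$ of distinct items, put*
$$\xi_t=w(x_t)\mathbf 1\{t\text{ is a }\Delta\text{-tie}\},\qquad \zeta_t=\xi_t-\mathbb E[\xi_t\mid x_{t_\alpha},x_{t_\beta}].$$
*Then, w.h.p., $\big|\sum_t\zeta_tu_{t_\alpha}v_{t_\beta}\big|\le\varepsilon nD$ for all $u,v\in[-1,1]^n$.*

*Proof.* The constants $C$ here do not depend on $D$. Exchanging the two pairs, or reversing both, replaces $\Delta$ by $-\Delta$. We may therefore assume $\alpha=1$. Write $t=(i,T)$ and $T^\circ=t_\beta$. Then
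$$|\zeta_{iT}|\le\eta_{iT}:=\mathbf 1\{(i,T)\text{ is a tie}\}+\kappa p^2\delta,$$
and the mean of $\eta_{iT}$ obeys the counting rule up to a factor of two.

*Step 1: Conditional variance.* Fix $R\subset[n]$, and keep only the quadruples with $i\in R$ and $T\subset R^c$. Let $\mathcal F$ be generated by the latent vectors and indicators inside $R^c$. Given $\mathcal F$, the families $(\zeta_{iT},\eta_{iT})_T$ are i.i.d. over $i\in R$. Put
$$F_i(v)=\frac1D\sum_T\zeta_{iT}v_{T^\circ},\qquad G_i=\frac1D\sum_T\eta_{iT}\ \ge\ \sup_v|F_i(v)|.$$
We claim that w.h.p., uniformly in $R$,
$$\sup_v\mathbb E[F_i(v)^2\mid\mathcal F]\le C/D,\qquad\mathbb E[G_i^2\mid\mathcal F]\le C. \tag{6}$$
Expand $D^2\,\mathbb E[F_i(v)^2\mid\mathcal F]$ over pairs of triples $T,T'$. There are three cases.

First, suppose $T$ and $T'$ have the same items. W.h.p. there are at most $2n^2p$ ordered sampled pairs inside $R^c$. Using the randomness of $x_i$, these terms contribute at most $C(n\cdot n^2p\cdot p\delta+D)\le CD$.

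Second, suppose $T$ and $T'$ overlap but have different items. Then $(i,T')$ has a latent vector and an indicator that $(i,T)$ does not use. For each $T$ there are at most $Cn^2$ such $T'$. So $\sum\mathbb E\,\eta_{iT}\eta_{iT'}\le CD\,n^2p\delta=CD^2/d=o(1)$.

Third, disjoint triples contribute at most $\sum_{j,j'}|Q_{jj'}|$, where
$$Q_{jj'}=\sum_{T\cap T'=\emptyset,\ T^\circ=j,\ T'^\circ=j'}\mathbb E[\zeta_{iT}\zeta_{iT'}\mid\mathcal F].$$
Let $i'$ be an independent copy of the root. Then
$$\mathbb E\sum_{j,j'} Q_{jj'}^2=\sum\mathbb E\,\zeta_{iT_1}\zeta_{iT_2}\zeta_{i'T_3}\zeta_{i'T_4},$$
where $T_1\cap T_2=T_3\cap T_4=\emptyset$, $T_3^\circ=T_1^\circ$, and $T_4^\circ=T_2^\circ$. Call an item *new* if it lies outside $T_1\cup T_2$.

If $T_3$ has two new items, then their latent vectors and both indicators of $(i',T_3)$ occur in no other factor. Integrating them out gives zero. The same holds for $T_4$. So each of $T_3,T_4$ has at most one new item.

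Both indicators at $i'$ are unexposed, and $x_{i'}$ can serve as the unexposed vector for one triple with no new item. For fixed $T_1,T_2$, the choices with two, one, or no new items therefore give factors of at most $Cn^2p^2\delta^2$, $Cnp^2\delta^2$, and $Cp^2\delta$. The sum over $T_1,T_2$ gives $CD^2$. Hence
$$\mathbb E\sum Q_{jj'}^2\le CD^4\big(n^{-2}d^{-2}+n^{-3}\big)=o(n^{-2}).$$
By Cauchy–Schwarz, $\mathbb E\sum|Q_{jj'}|=o(1)$.

Markov's inequality now gives the first bound in (6). The second follows by taking $w\equiv1$ and $v\equiv1$, for which $G_i\le F_i(v)+2\kappa$. The same counts give $\mathbb EG_i^2\le C$ unconditionally.

*Step 2: Uniformity in $v$.* Condition on an $\mathcal F$ satisfying (6). For any $B>0$,
$$|F_i(v)|\le\min(|F_i(v)|,B)+(G_i-B)_+.$$
Take $B=2C/\varepsilon$. By (6) and Chebyshev's inequality, $\sum_i(G_i-B)_+\le\varepsilon n$ w.h.p. For $D$ large in terms of $\varepsilon$, (6) also gives
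$$\mathbb E\big[\exp\big(3\min(|F_i(v)|,B)/\varepsilon\big)\mid\mathcal F\big]\le2.$$
So the truncated terms sum to more than $\varepsilon n$ with probability at most $2^ne^{-3n}$. Take a union bound over $v\in\{\pm1\}^n$. By convexity,
$$S_R:=\sup_{v\in[-1,1]^n}\frac1n\sum_{i\in R}|F_i(v)|\le2\varepsilon\quad\text{w.h.p.}$$
Since $\mathbb ES_R^2\le C$, we have $\mathbb E(S_R-2\varepsilon)_+\to0$ uniformly in $R$.

A uniformly random $R$ keeps each quadruple with probability $1/16$. So the supremum in the lemma is at most $16nD\,\mathbb E_RS_R$, which is at most $33\varepsilon nD$ w.h.p. Rescale $\varepsilon$. ∎

### 5.2 Bounded perturbations

From now on, a *positive tie of width $\delta$* has $\Delta=(2\sigma,2\sigma+\delta]$, and a *negative tie* has the reflected interval. The noise cannot reverse either kind.

**Lemma 5.** *There are a constant $C$ and a finite-dimensional space $\mathcal N$ of bounded functions $\psi:O\to\mathbb R^r$ with these properties.*

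*(a) Almost surely, every $\psi\in\mathcal N$ satisfies $H((\psi(x_i))_i)=b_\psi M$, where $|b_\psi|\le C\|\psi\|_\infty$.*

*(b) For each $\varepsilon\in(0,1)$ there are $D,\sigma_0$ such that the following holds w.h.p. if $d\to\infty$ and $\sigma\le\sigma_0$. Suppose that $\max_i|h_i|\le1$ and $|S|\le\varepsilon n$. Suppose also that $H(h)_{ij}-H(h)_{kl}\ge-\varepsilon$ on all positive ties of width $D\delta_0$ that avoid $S$. Then some $\psi\in\mathcal N$ satisfies*
$$\|\psi\|_\infty\le C,\qquad \frac1n\sum_i|h_i-\psi(x_i)|^2\le C\varepsilon.$$

*Proof. Step 1: The limiting measure.* Let $\nu_z$ be the law of $(x,y)\sim\mu^2$ given $f(x,y)=z$. Define measures on $O^4$ by
$$\Lambda_\Delta=\delta^{-1}\mathbf 1\{f(y_1,y_2)-f(y_3,y_4)\in\Delta\}\,\mu^4,\qquad\Lambda=\int q(z)^2\,\nu_z\otimes\nu_z\,dz.$$
Let $w=w_1(y_1)\cdots w_4(y_4)$ be a bounded product weight. We claim that every two-coordinate marginal of $w\Lambda_\Delta$ has a uniformly bounded density with respect to $\mu^2$. As $\Delta$ shrinks to zero, this density converges in $L^1$ to that of the same marginal of $w\Lambda$.

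Indeed, for positions $(1,2)$ and $(1,3)$ the densities are the averages over $u\in\Delta$ of
$$w_1(x)w_2(y)\,\beta(f(x,y)-u)\qquad\text{and}\qquad w_1(x)w_3(y)\int\beta_x(z)\beta'_y(z-u)\,dz.$$
Here $\beta$, $\beta_x$, and $\beta'_y$ are the densities of $f(y_3,y_4)$, $f(x,y_2)$, and $f(y,y_4)$, weighted by $w_3w_4$, $w_2$, and $w_4$. They are bounded by (F1). The claim follows from continuity of translation in $L^1$ and dominated convergence. The other positions are symmetric.

*Step 2: A spectral gap.* For a bounded function $h$, put $H_h(x,y)=h(x)^Ta(y)-h(y)^Ta(x)$. The two pairs are exchangeable under $\Lambda$, so $H_h(y_1,y_2)-H_h(y_3,y_4)$ has integral zero. By Step 1, the integral of its square is
$$\mathcal Q(h)=\int h^TAh\,d\mu+\iint h(x)^TK(x,y)h(y)\,d\mu^2,$$
where $K$ is a bounded symmetric kernel and
$$A(x)=4\int q(f(x,y))\,a(y)a(y)^T\,d\mu(y).$$
By (F1) and (F2), the eigenvalues of $A(x)$ lie in $[c,C]$.

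Thus $A+K$ is a nonnegative operator on $L^2(\mu;\mathbb R^r)$, and it is a compact perturbation of an invertible one. Its null space $\mathcal N$ is finite-dimensional. Each $\psi\in\mathcal N$ is bounded, because $\psi=-A^{-1}K\psi$. The equation $\mathcal Q(\psi)=0$ says that $H_\psi$ is almost everywhere a function of $f$. By Lemma 1 and skew symmetry, $H_\psi=b_\psi f$. This proves (a).

Let $\Pi$ be the kernel of the orthogonal projector onto $\mathcal N$. Then $A+K+\Pi\succeq c$, so the spectrum of $A^{-1/2}(K+\Pi)A^{-1/2}$ lies above $-1+c$. Apply (F3) to this kernel. W.h.p., every $h\in(\mathbb R^r)^n$ that is orthogonal to the sampled functions of $\mathcal N$ satisfies
$$\mathcal Q_n(h):=\frac1n\sum_ih_i^TA(x_i)h_i+\frac1{n^2}\sum_{i\ne j}h_i^TK(x_i,x_j)h_j\ge\frac cn\sum_i|h_i|^2. \tag{7}$$

*Step 3: The sampled ties.* Write $\ell_t(h)=H(h)_{ij}-H(h)_{kl}$. For large $D$ and small $\sigma_0$, w.h.p. every $h$ bounded by a given constant satisfies
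$$\Big|\frac1{nD}\sum_{\text{ties}}\ell_t(h)\Big|\le C\varepsilon,\qquad\Big|\frac1{nD}\sum_{\text{ties}}\ell_t(h)^2-\mathcal Q_n(h)\Big|\le C\varepsilon. \tag{8}$$
To see this, expand in coordinates. Each term is a product weight times coordinates of at most two vectors $h_i$. Lemma 4 replaces the weighted tie indicator by its conditional mean, with $v\equiv1$ if only one vector occurs. That mean is $p^2\delta$ times a marginal density from Step 1.

Next replace $\Lambda_\Delta$ by $\Lambda$. For the terms with one vector, also replace the average over the second item by an integral. These errors are bounded by averages of absolute differences that do not involve $h$. They are small by Step 1 and the law of large numbers, which proves (8).

Lemma 4 with $w\equiv1$ also shows that there are at most $CnD$ ties, and that at most $C\varepsilon nD$ of them meet $S$.

Now take $h$ as in (b). Let $\psi\in\mathcal N$ be its least squares fit at the sample points, and put $h'_i=h_i-\psi(x_i)$. The sampled Gram matrix of a basis of $\mathcal N$ converges, so $\|\psi\|_\infty\le C$. Take $\sigma_0\le\varepsilon$. By (a), $\ell_t(h')\ge-C\varepsilon$ on ties that avoid $S$, and $|\ell_t(h')|\le C$ on all ties. Therefore
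$$\sum\ell_t(h')^2\le C\sum|\ell_t(h')|=C\Big(\sum\ell_t(h')+2\sum\ell_t(h')_-\Big)\le C\varepsilon nD.$$
Combine this with (7) and (8). ∎

### 5.3 Small sets

We use the following case of an inequality of McDiarmid and Reed (2006). Let $\nu\ge0$ be a function of independent variables, and let $\nu_\alpha$ be its infimum over the $\alpha$th variable. If $\nu-\nu_\alpha\le1$ for all $\alpha$ and $\sum_\alpha(\nu-\nu_\alpha)\le5\nu$, then
$$\Pr(\nu\le\mathbb E\nu-y)\le\exp\Big(-\frac{y^2}{2(5\,\mathbb E\nu+y/3)}\Big). \tag{9}$$

**Lemma 6.** *Fix a sign and a set $B\subset O$ with $\mu(B)>0$. There are $\varepsilon_0,\sigma_0>0$ such that each $\Gamma\ge1$ has a constant $C_\Gamma$ with the following property. Let $d\ge C_\Gamma\log(en)$ and $\sigma\le\sigma_0$. Then w.h.p., for all sets $U,S\subset[n]$ with*
$$1\le|U|=u\le\varepsilon_0n,\qquad |S|\le\min(\Gamma u,\varepsilon_0n),$$
*there is a tie $(i,j,k,l)$ of the given sign and of width $C_\Gamma\delta_0\log(en/u)$ with $i\in U$, $x_j\in B$, and $j,k,l\notin S$.*

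*Proof.* The constants $c,C$ here do not depend on $\Gamma$. Fix $U$, and put
$$D=\min\{C_\Gamma\log(en/u),\,n/u\},\qquad\delta=D\delta_0.$$
Then $D\le d$ and $uD\le n$. Condition on the latent vectors in $U$. A *candidate* is a tie of the given sign and width $\delta$, with root in $U$, triple outside $U$, and $x_j\in B$. Let $\nu$ be the largest number of candidates with pairwise disjoint triples. It suffices to show that $\nu>|S|$.

A given quadruple is a candidate with probability
$$p^2\delta\int_Bq_\Delta(f(x_i,y))\,d\mu(y),$$
where $q_\Delta$ is the average of the translates of $q$ over $\Delta$. Replacing $q_\Delta$ by $q$ changes the integral by at most $\kappa\|q_\Delta-q\|_{L^1}$. By (F2), the integral is therefore at least $c$ for small $\sigma_0$ and large $n$. So the expected number of candidates lies between $cuD$ and $CuD$.

Next we count *conflicts*, meaning pairs of candidates with intersecting triples. Fix the first candidate. If the second triple has a new item, the counting rule bounds the expected number of second candidates as follows.

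- If they share no sampled pair, the bound is $Cun^2p^2\delta=CuD/n\le C$.
- If they share the root pair, it is $Cn^2p\delta=CD/d\le C$.
- If they share the other pair, it is $Cunp\delta\le C$.

If the second triple has the same items and the same root, there are at most six choices.

It remains to treat the same items with different roots $i,i'$. Let $\pi(x_i,x_{i'})$ be the conditional probability that both value conditions hold, summed over the six orderings of the second triple. Then $\theta_{ii'}=p\,\pi(x_i,x_{i'})/(6\kappa\delta)$ lies in $[0,1]$, and these conflicts contribute at most $CD\sum_{i\ne i'\in U}\theta_{ii'}$.

Given only $x_i$, the sum of $\theta_{ii'}$ over all $i'\in[n]\setminus\{i\}$ has independent terms and mean at most $\kappa np\delta\le\kappa/n$. By the Chernoff bound, it exceeds $3$ with probability $O(n^{-3})$. So w.h.p. it is at most $3$ for every $i$ and every $u$. We therefore need only consider latent vectors in $U$ with $\sum_{i\ne i'\in U}\theta_{ii'}\le3u$. For these, the expected number of conflicts is at most $CuD$.

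Keep each candidate with a small constant probability, and delete the kept candidates that conflict. This shows that $\mathbb E\nu\ge cuD$.

Changing one latent vector outside $U$, or one indicator, destroys at most one member of a family with disjoint triples. A family of size $\nu$ is certified by $5\nu$ variables. Hence (9) gives $\nu\ge cuD/2$, except with probability $e^{-cuD/50}$.

For large $C_\Gamma$ and small $\varepsilon_0$, this probability is at most $(en/u)^{-3u}$, and $cuD/2>\min(\Gamma u,\varepsilon_0n)$. There are at most $(en/u)^u$ sets of size $u$, so a union bound finishes the proof. ∎

### 5.4 Rigidity

**Proposition 7.** *There are $C,\sigma_0>0$ such that the following holds w.h.p. if $d\ge C\log n$ and $\sigma\le\sigma_0$. Let $h\in(\mathbb R^r)^n$ and $g\in(0,\infty)^n$ satisfy*
$$H(h)_{ij}-H(h)_{kl}\ge-(g_i+g_j+g_k+g_l) \tag{10}$$
*for all $(i,j),(k,l)\in\Omega$ with $M_{ij}-M_{kl}>2\sigma$. Then $H(h)=bM+H(h')$ for some $b\in\mathbb R$ and $h'$ with*
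$$\|h'\|_1\le C\big(\|g\|_1+n|b|(\delta_0+\sigma)\big).$$
*On the same event, this also holds with any one item deleted.*

*Proof.* Call any pair $(b,h')$ with $H(h)=bM+H(h')$ a *representation*, and put
$$\Phi=\|g\|_1/n+|b|(\delta_0+\sigma).$$
Let $h^*(v)$ and $g^*(v)$ be the $v$th largest of the numbers $|h'_i|$ and $g_i$. If an item is deleted, omit it from these lists and add it to each set $S$ below.

*Step 1: Large coordinates.* By (F1) and compactness of the unit sphere, there are finitely many *types* $(B,\varsigma)$, with $\mu(B)>0$ and $\varsigma=\pm1$, such that each $w\in\mathbb R^r$ has a type with
$$\varsigma\,w^Ta(y)\ge c|w|\quad\text{for all }y\in B.$$
Let $N_0$ be their number. Suppose $h'_i$ has type $(B,\varsigma)$. For a tie of sign $-\varsigma$ and width $\delta$, with root $i$ and $x_j\in B$, inequality (10) gives
$$|h'_i|\le C\big(|h'_j|+|h'_k|+|h'_l|+g_i+g_j+g_k+g_l+|b|(\delta+\sigma)\big). \tag{11}$$

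Let $\Gamma\ge2$ be an integer. Apply Lemma 6 to each type, with sign $-\varsigma$ and parameter $4N_0\Gamma$. Put $v_0=\lfloor\varepsilon_0n/(2\Gamma)\rfloor$, and let $1\le v\le v_0$.

Among the $v$ items with the largest $|h'_i|$, at least half have $g_i\le g^*(\lceil v/2\rceil)$. At least $v/(2N_0)$ of these share a type, and we let them form $U$. Let $S$ contain the items with $|h'_i|>h^*(\Gamma v)$ or $g_i>g^*(\lceil v/2\rceil)$. Then $|S|\le2\Gamma v$. By Lemma 6 and (11), every representation satisfies
$$h^*(v)\le C_1\big(h^*(\Gamma v)+g^*(\lceil v/2\rceil)\big)+C_\Gamma|b|(\delta_0+\sigma)\log(en/v). \tag{12}$$
Here $C_1$ and $\varepsilon_0$ do not depend on $\Gamma$.

Put $\tau=h^*(v_0)$. Sum (12) over $v\le v_0$, and use $\sum_vh^*(\Gamma v)\le\|h'\|_1/\Gamma$. For $\Gamma\ge2C_1$, we obtain
$$\|h'\|_1\le2n\tau+C_\Gamma n\Phi. \tag{13}$$

*Step 2: Contraction.* Put $\varepsilon=\varepsilon_0/\Gamma$, and take $D$ from Lemma 5. Suppose a representation has $\tau>K_0\Phi$, where $K_0$ is a large constant. We construct another representation for which $\tau$ is at most half as large.

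Set $\bar h_i=h'_i/\tau$ if $|h'_i|\le\tau$, and $\bar h_i=0$ for all other items. Let $S$ contain the items with $|h'_i|>\tau$ or $g_i>g^*(v_0)$. Then $|S|\le\varepsilon n$ and $g^*(v_0)\le C_\Gamma\Phi$. On positive ties of width $D\delta_0$ that avoid $S$, (10) gives
$$H(\bar h)_{ij}-H(\bar h)_{kl}\ge-C_\Gamma\Phi/\tau\ge-\varepsilon.$$

Let $\psi$ be given by Lemma 5. The pair $b''=b+\tau b_\psi$, $h''_i=h'_i-\tau\psi(x_i)$ is a representation, and $|b''|\le|b|+C\tau$. By Markov's inequality, $|\bar h_i-\psi(x_i)|\le C_2\sqrt\varepsilon$ for all but $\varepsilon_0n/8$ items, with $C_2$ independent of $\Gamma$. Since $\varepsilon_0n/8+v_0<\Gamma v_0$ for large $n$, the $(\Gamma v_0)$th largest $|h''_i|$ is at most $C_2\sqrt\varepsilon\,\tau$.

Apply (12) to the new representation at $v=v_0$. Its value of $\tau$ is at most
$$\big(C_1C_2\sqrt\varepsilon+C_\Gamma/K_0+C_\Gamma(\delta_0+\sigma)\big)\tau.$$
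Choose $\Gamma$ large, then $K_0$ large and $\sigma_0$ small. For large $n$, the bound is at most $\tau/2$.

Every representation has $\Phi\ge\|g\|_1/n>0$. Starting from $(0,h)$, we therefore reach $\tau\le K_0\Phi$ in finitely many steps. Now apply (13). ∎

### 5.5 Proof of Theorem 3

The inequality $M_{ij}-M_{kl}>2\sigma$ implies $\hat Y_{ij}>\hat Y_{kl}$. Also, for any $b>0$, the matrix $bM$ satisfies (1) with $\lambda=2b\sigma$. Write $\omega=\delta_0+\sigma$.

**Score model.** Let $\beta$ be the average of $\operatorname{sign}(\hat Y_{ij})M_{ij}$ over $\Omega$. It is within $2\sigma$ of the average of $|M_{ij}|$, so $\beta\in[c,1]$ w.h.p. Thus $M/\beta$ is feasible, and the optimum has $\lambda\le C\sigma$.

Apply Proposition 7 with $h=t$ and $g_i=\lambda+\delta_0$. We get $X=bM+H(h')$ with $\|h'\|_1\le Cn(1+|b|)\omega$. The normalization in (2) and the degree bounds give $|1-b\beta|\le C\|h'\|_1/n$. For small $\omega$, it follows that $b\in[c,C]$. Hence, for some scalar $b_1$,
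$$t=bs+b_1\mathbf e+h',\qquad c\le b\le C,\qquad\|h'\|_1\le Cn\omega. \tag{14}$$
This proves the theorem for scores. The same argument gives (14) simultaneously for the $n$ programs with one item deleted.

**Rank-$r$ model.** By Lemma 2, $W$ is an $\varepsilon$-anchor, where $\varepsilon$ is a small constant to be chosen. The constants below do not depend on $\varepsilon$.

Let $(X,\lambda)$ be optimal, and put $X_\perp=(\mathrm{Id}-P)X(\mathrm{Id}-P)$. Then $X-X_\perp=GP-PG^T$ with $G=XP-PXP/2$. So $X-X_\perp=H(h)$ for some $h$. From an SVD $X_\perp=\sum_\alpha\varsigma_\alpha u_\alpha v_\alpha^T$, define
$$g'_i=\tfrac12\sum_\alpha\varsigma_\alpha\big(u_\alpha(i)^2+v_\alpha(i)^2\big).$$
Then $|(X_\perp)_{ij}|\le g'_i+g'_j$ and $\|g'\|_1=\|X_\perp\|_*$. So (10) holds with $g_i=g_i'+\lambda+\delta_0$. Proposition 7 gives
$$X=bM+\Theta,\quad\Theta=H(h')+X_\perp,\quad\|h'\|_1\le C\big(\|X_\perp\|_*+n\lambda+n(1+|b|)\omega\big). \tag{15}$$

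We now use optimality to bound $X_\perp$ and $\lambda$. W.h.p. $cn\le\|M\|_*\le Cn$. Write $\langle W,M\rangle=(1+\theta)\|M\|_*$, where $|\theta|\le\varepsilon$, and put $b_0=n/\langle W,M\rangle\in[c,C]$. Since $b_0M$ is feasible,
$$\|X\|_*+n\lambda\le b_0\|M\|_*+Cn\sigma.$$
By duality of the nuclear and spectral norms,
$$\|X\|_*\ge\langle E,X\rangle+\|X_\perp\|_*=b\|M\|_*+\langle E,\Theta\rangle+\|X_\perp\|_*.$$
The normalization in (3) gives $b_0-b=\langle W,\Theta\rangle/\langle W,M\rangle$. With $W'=W/(1+\theta)-E$, these three relations yield
$$\|X_\perp\|_*+n\lambda\le\langle W',\Theta\rangle+Cn\sigma. \tag{16}$$

For any skew-symmetric $F$, we have $\langle F,H(h')\rangle=2\sum_ih_i'^T\sum_jF_{ij}Jx_j$. Therefore
$$|\langle F,\Theta\rangle|\le2\|FZ\|_{2,\infty}\|h'\|_1+\|F\|\,\|X_\perp\|_*. \tag{17}$$
Since $E=PE$, we have $\|EZ\|_{2,\infty}\le C$. So both $\|W'\|$ and $\|W'Z\|_{2,\infty}$ are at most $C\varepsilon$. For small $\varepsilon$, (15)–(17) give
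$$\|h'\|_1+\|X_\perp\|_*\le Cn(1+|b|)\omega.$$
Taking $F=W$ in (17) gives $|b-b_0|\le C(1+|b|)\omega$, so $b\in[c,C]$. Finally,
$$\sum_{i,j}|\Theta_{ij}|\le Cn\big(\|h'\|_1+\|g'\|_1\big)\le Cn^2\omega.$$
Dividing by $bn^2$ completes the proof. ∎

## 6 Results on Optimality and Exact Ranking

### 6.1 Optimality

We use a theorem of Warren (1968). If $K\ge k$, then $K$ real polynomials of degree at most two in $k$ variables have at most $(8eK/k)^k$ strict sign patterns.

**Theorem 8.** *In either model there is $c>0$ such that, if $\sigma=0$ and $m\ge n$, every ordinal estimator $\hat X$ has $\operatorname{err}(\hat X)\ge cn/m^2$ w.h.p.*

*Proof.* Condition on the estimator's own randomness and on $\Omega$. W.h.p. $|\Omega|\le3m$. The observed order is almost surely a strict sign pattern of at most $9m^2$ polynomials in $rn$ variables. So $\hat X$ takes at most $(Cm^2/n)^{rn}$ values. Fix one value $X$, and put $\eta=c_1n/m^2$.

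W.h.p., three quarters of the $r$-tuples of distinct items satisfy
$$|\det[a(x_{j_1}),\dots,a(x_{j_r})]|\ge c.$$
Work on this event, which does not depend on $X$. Suppose $\operatorname{err}(X)<\eta$. By Markov's inequality, there are such a tuple and a $b>0$ for which $bX-M$ has total absolute value at most $2r\eta n$ in those $r$ columns.

There are at most $n^r$ tuples. For each one, the selected columns of $bX$ lie on a fixed line and have $\ell_1$ norm at most $Cn$. They are therefore within $\eta n$ of one of $C/\eta$ fixed points.

Condition on the latent vectors of the tuple. For the remaining items $i$, the vectors $(M_{ij_1},\dots,M_{ij_r})$ are independent and have density at most $C$. An $\ell_1$ ball of radius $3r\eta n$ in dimension $r(n-r)$ has volume at most $(C\eta)^{r(n-r)}$. Summing over all choices gives
$$\Pr(\operatorname{err}(\hat X)<\eta)\le o(1)+(Cm^2/n)^{rn}\,n^r\,(C/\eta)\,(C\eta)^{r(n-r)}.$$
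Since $1/\eta=O(n^3)$, the last term is at most $n^{O(1)}(Cc_1)^{rn}$. It tends to zero for small $c_1$. ∎

### 6.2 Exact ranking

Let $\pi(i)$ and $\hat\pi(i)$ be the true and computed positions of item $i$, counted from $0$ for the worst item.

**Theorem 9.** *Consider the score model with $\sigma=0$.*

*(a) If $m\ge Cn\log n$, there is an event $\mathcal G$ of probability $1-o(1)$ such that Algorithm 2 satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_i|\hat\pi(i)-\pi(i)|\Big]\le C\,\frac{n^3}{m^2}.$$
*In particular, w.h.p. it misplaces only $o(n)$ items. If $m/n^{3/2}\to\infty$, it returns the exact ranking w.h.p.*

*(b) If $m/n^{3/2}\to0$, every ordinal method returns the exact ranking with probability tending to zero.*

*Proof.* (a) Let $\bar s_{ij}$ and $v_{ij}$ be the mean and the mean absolute deviation of the true scores other than $s_i,s_j$. Both are symmetric in $i$ and $j$. W.h.p., $v_{ij}\in[c,1]$ for all pairs. Put
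$$e_{ij}=\big|z_{ij}-(s_i-\bar s_{ij})/v_{ij}\big|.$$
Applied to $t^{(j)}$, (14) gives $e_{ij}\le C(|h'_i|+\delta_0)$. Hence w.h.p. all the events $\mathcal G_j=\{\sum_{i\ne j}e_{ij}\le Cn\delta_0\}$ hold. Let $\mathcal G$ be their intersection.

If step 3 decides the pair $i,j$ incorrectly, then $|s_i-s_j|\le2\max(e_{ij},e_{ji})$. The variables $s_i$ and $e_{ij}$ and the event $\mathcal G_j$ are jointly independent of $s_j$. So the number $w$ of incorrect decisions satisfies
$$\mathbb E[w\mathbf 1_{\mathcal G}]\le\sum_j\sum_{i\ne j}4\kappa\,\mathbb E[e_{ij}\mathbf 1_{\mathcal G_j}]\le Cn^2\delta_0\le Cn^3/m^2.$$
The vector of win counts is within $2w$ of $\pi$ in $\ell_1$. Sorting gives a permutation that is closest to this vector in $\ell_1$. Therefore $\|\hat\pi-\pi\|_1\le4w$.

(b) Fix a large $K$. Call $\{\alpha,\beta\}$ *close* if $|s_\alpha-s_\beta|\le K/n^2$. The expected number of intersecting pairs of close pairs is $O(K^2/n)$, so w.h.p. the close pairs are disjoint. Their number $\nu$ has mean at least $cK$ and variance at most $CK+o(1)$. By Chebyshev's inequality, $\mathbb E2^{-\nu}\le C/K+o(1)$.

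When the close pairs are disjoint, form $s'$ by swapping the scores within each close pair independently with probability $1/2$. Otherwise set $s'=s$. Swaps preserve both the joint density and the set of close pairs. So, given an $s'$ with disjoint close pairs, $s$ is uniform on $2^\nu$ vectors with different rankings. A method run on the data of $s'$ therefore returns the ranking of $s$ with probability at most $C/K+o(1)$.

It remains to show that $s$ and $s'$ give the same observed order w.h.p. If they do not, there are distinct $(i,j),(k,l)\in\Omega$ and a close pair $\{\alpha,\beta\}$ with
$$\alpha\in\{i,j,k,l\},\qquad|M_{ij}-M_{kl}|\le4K/n^2.$$
There are at most $4n|\Omega|^2$ choices of these indices.

Suppose the linear forms $M_{ij}-M_{kl}$ and $s_\alpha-s_\beta$ are linearly independent. They then have a bounded joint density, so both conditions hold with probability at most $CK^2/n^4$. These choices contribute $O(K^2(m^2+m)/n^3)=o(1)$.

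Otherwise the two sampled pairs share an item, and they determine $\{\alpha,\beta\}$. The expected number of such choices is $O(nd^2+nd)$. Each has probability $O(K/n^2)$. They contribute $o(1)$, because $d=o(\sqrt n)$.

Let $n\to\infty$ and then $K\to\infty$. ∎

## 7 Conclusion

For random scores and random skew-symmetric matrices of fixed rank, rank aggregation does not need a known link. Once $m\ge Cn\log n$, the order of $m$ sampled noiseless comparisons determines the matrix, up to scale, to mean entrywise accuracy $\Theta(n/m^2)$. A convex program attains this accuracy. For scores, not knowing the link raises the sample size for the exact ranking from order $n\log n$ to order $n^{3/2}$.

The analysis has limits. Its constants come partly from compactness, so their dependence on the rank and the latent distribution is not explicit. The noise bound is a worst-case bound and does not capture the averaging of independent errors. Growing rank, independent noise, and the dependent sampling produced by voters who rate many items are not covered.
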